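# How Many Levels Does a Vote Have? Deferring to Congested Experts with $K^{1/4}\sqrt T$ Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Saketos et al. (2026) study when to pass an LLM's answer to a queue of human experts. For $K$ confidence levels and horizon $T$, they prove that the minimax regret is $\sqrt{KT}$ up to logarithmic factors. Their main example of a confidence level is self-consistency: the size of the largest group of agreeing answers among $K-1$ independent generations. We show that for this score the minimax regret is $K^{1/4}\sqrt T$ up to logarithmic factors. No calibration, monotonicity or smoothness is assumed. For multiple-choice questions and $\log T\le K\le T$, the rate is $\Theta((K\log T)^{1/4}\sqrt T)$. Questions with many possible answers are strictly harder, and there our upper and lower bounds differ by at most $O((\log K)^{1/4})$. The improvement needs a new algorithm, since `KL-PBD` still incurs $\Omega(\sqrt{KT})$ regret on self-consistency instances.

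## 1 Introduction

A system that sends doubtful LLM answers to human experts must learn which answers are doubtful. In the model of Saketos et al. (2026), each answer carries one of $K$ confidence levels, and the accuracy at each level is unknown. Labels are obtained only by deferring queries to a congested queue. Their algorithm `KL-PBD` estimates the levels one by one and has regret $\widetilde O(\sqrt{KT})$. Their matching lower bound perturbs the $K$ accuracies independently.

In all of their real-data experiments, however, the level is a vote count. The LLM is sampled $G=K-1$ times, and the level is the number of votes for the winning answer. A question that collects $j$ votes could easily have collected $j+1$, so an adversary cannot freely choose both the frequency and the accuracy of every level. We ask how far the $\sqrt{KT}$ rate can be improved for this score, in the worst case over LLMs and tasks.

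We obtain the following results.

(a) The joint law of the vote count and the correctness of the answer lies close to a fixed subspace of dimension $\widetilde O(\sqrt K)$. This holds for any number of possible answers.

(b) A new algorithm, `Proj-BD`, has regret $\widetilde O(K^{1/4}\sqrt T)$ against the same finite-horizon oracle. A variant attains this rate without knowing the level frequencies.

(c) Learning the levels separately cannot improve on $\sqrt{KT}$, even on self-consistency instances.

(d) No algorithm improves the exponent $1/4$. With at most $M$ possible answers, our bounds match up to constants whenever $M\log K=O(\log T)$. The dependence on $M$ comes from a construction in which many answers are nearly tied.

## 2 Related Work

**Deferral and admission control.** The closest work is Saketos et al. (2026), whose model and benchmark we keep. Their lower bound concerns arbitrary scores, so our results do not contradict it. Lykouris and Weng (2024) study congested review against a fluid benchmark, including a version with assumed linear features. Weber et al. (2024) learn admission control with known rewards. In our setting, the linear structure is a consequence of how the score is produced.

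**Self-consistency.** The score is due to Wang et al. (2023). Recent theory bounds the accuracy of the vote (Liu, 2026) or certifies the modal answer of one query (Ota et al., 2026). We study the cost of learning accuracy as a function of the vote count.

**Binomial and Poisson mixtures.** Vinayak et al. (2019) show that $n$ binomial counts with $G$ trials determine the mixing law to Wasserstein error $1/\sqrt{G\log n}$, over a range of $G$. Lee and Kennedy (2026) treat smooth mixing densities. The resolution $\sqrt{G\log n}$ underlies our case $M=1$. We borrow local polynomial approximation from Han et al. (2018) and Shen and Wu (2022). We also borrow the use of the posterior-mean operator in lower bounds from Polyanskiy and Wu (2021). Our score is the maximum of arbitrarily many dependent counts. We know of no earlier version of the dimension bound or of the tie construction for this statistic.

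**Contextual bandits.** Our exploration rule descends from Abe and Long (1999). The epoch analysis adapts Simchi-Levi and Xu (2022), and log-barriers over occupancy measures appear in Levy et al. (2023). Our estimator projects a doubly robust estimate (Dudík et al., 2011).

## 3 Problem formulation and effective dimension

### 3.1 Deferral model

We number the levels $0,\dots,G$, put $K=G+1$, and assume $2\le K\le T$. In round $t$, a query of level $J_t=j$ arrives with probability $\omega_j$. With probability $1-\sum_j\omega_j$, no query arrives. The variable $Y_t\in\{0,1\}$ indicates whether the LLM's answer is correct. The pairs $(J_t,Y_t)$ are i.i.d., and $h_j=\mathbb P(Y_t=1\mid J_t=j)$ is unknown. Unless stated otherwise, $\omega$ is known.

After seeing $J_t$, the learner accepts ($A_t=0$) or defers ($A_t=1$). The queue starts empty and follows
$$B_{t+1}=(B_t+A_t-C_t)^+.$$
Deferral requires a query and $B_t<\bar B$. The capacities $C_t$ are i.i.d. nonnegative integers, independent of the queries, with a known law and $\mu=\mathbb P(C_t\ge1)>0$. A label is revealed only when its query is served. The review order does not depend on unrevealed labels.

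An accepted error costs $1$, a deferral costs $c_{\rm exp}\ge0$, and each queued query costs $c_{\rm hold}\ge0$ per round. After round $T$ the queue drains. The expected saving of an algorithm $\pi$ over always accepting is
$$\mathrm{Gain}_T(\pi;h)=\mathbb E\Big[\sum_{t\le T}A_t(1-h_{J_t}-c_{\rm exp})-c_{\rm hold}\sum_{t\ge1}B_t\Big].$$
Let $V_T(h)\in[0,T]$ be the largest gain when $h$ is known. The regret is $R_T(\pi;h)=V_T(h)-\mathrm{Gain}_T(\pi;h)$.

A level-$j$ query that is alone in the queue saves $\tau-h_j$, where
$$\tau=1-c_{\rm exp}-c_{\rm hold}(1-\mu)/\mu .$$
We assume $\tau\in(0,1)$. Throughout, $c$ and $C$ are absolute positive constants. The constants $c_Q$, $C_Q$ and $T_0$ may depend on the costs, on $\bar B$ and on the law of $C_t$.

### 3.2 Self-consistency instances

A query specifies probabilities $p_1,p_2,\dots$ for finitely many answer classes, with $\sum_ip_i\le1$. It also specifies which class, if any, is correct. Each of $G$ independent generations votes for class $i$ with probability $p_i$. With the remaining probability it casts no vote, as happens when no answer can be extracted.

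Let $X_i$ be the number of votes for class $i$. The level is $J=\max_iX_i$. The LLM returns a class with $J$ votes, breaking ties by first occurrence, and $Y=0$ if $J=0$. This is the procedure used in the experiments of Saketos et al.

For $1\le M\le\infty$, let $\mathcal S_M$ be the set of pairs $(\omega,h)$ produced by an arbitrary arrival probability and an arbitrary distribution over queries with at most $M$ classes.

### 3.3 The effective number of levels

Define
$$d(M)=\min\Big\{K,\ \ K^{2/3}(\log T)^{1/3},\ \ \sqrt{KM\log T},\ \ \sqrt K\log T\Big\}.$$

**Proposition 1 (Effective dimension).** There is an explicit subspace $U\subseteq\mathbb R^K$ with $1\le\dim U\le Cd(M)$ and the following property. For every $(\omega,h)\in\mathcal S_M$, the vectors $(\omega_j)_j$ and $(\omega_jh_j)_j$ are within $T^{-5}$ of $U$ in the sup norm.

The subspace consists of piecewise polynomials. The proof is in Appendix A.

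*Remark 1 (No shape constraint on $h$).* The restriction is on the pair $(\omega,h)$. Take single-class queries of types $i=1,\dots,G$, with $q_i/(1-q_i)=A^{2i}$, where $q_i$ is the vote probability. Give type $i$ a weight proportional to $A^{-i^2}(1-q_i)^{-G}$. Given $J=j$, its posterior is proportional to $A^{-(i-j)^2}$. This posterior matrix tends to the identity as $A\to\infty$. Hence every $(h_1,\dots,h_G)\in(0,1)^G$ occurs, at the price of making most levels very rare.

## 4 The `Proj-BD` algorithm and its regret

### 4.1 Projected barrier deferral

Discard the levels with $\omega_j=0$. A *block* of length $\ell$ starts from an empty queue and runs a randomized Markov policy $\pi$ for $\ell$ rounds. After each block, the learner accepts all queries until the queue is empty, and so receives all of the block's labels. Define
$$g_h(\pi)=\frac{\mathrm{Gain}_\ell(\pi;h)}{\ell},\qquad x_j(\pi)=\frac1\ell\sum_{t\le\ell}\mathbb P(A_t=1\mid J_t=j).$$
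Then $g_h(\pi)=g_0(\pi)-\sum_j\omega_jx_j(\pi)h_j$. Both $g_h$ and $x$ are linear in the occupancy measure of $\pi$, which ranges over a polytope.

Suppose blocks with $n$ rounds in total are played with the same $\pi$. Put $\nu_j=n\omega_jx_j(\pi)$. Given a baseline $\bar h\in[0,1]^K$, form
$$z_j=\bar h_j+\frac1{\nu_j}\sum_t\mathbf 1\{J_t=j\}A_t(Y_t-\bar h_j),\qquad \hat h=\mathrm{clip}_{[0,1]}(\Pi z).\tag{1}$$
Here $\Pi$ is the orthogonal projection in $L^2(\nu)$ onto the space of vectors $(\mathbf 1\{\omega_j\ge T^{-5}\}u_j/\omega_j)_j$ with $u\in U$.

**Algorithm 1 (`Proj-BD`).** Let $D=\dim U$ and $\ell=\lceil\sqrt T\rceil$.

1. As a warm-up, play $\ell$ blocks of length one, always deferring. Let $\bar h$ be the estimate (1) with baseline $0$.
2. Set $\hat h_0=0$. In epoch $r=0,1,\dots$, put $n_r=2^r\ell$ and $\gamma_r=\sqrt{D/n_r}$, and choose
$$\pi_r\in\arg\max_\pi\Big\{g_{\hat h_r}(\pi)+\gamma_r\sum_j\omega_j\log x_j(\pi)\Big\}.$$
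Play $2^r$ blocks of length $\ell$ with $\pi_r$. Let $\hat h_{r+1}$ be the estimate (1) from these blocks, with baseline $\bar h$.
3. When too few rounds remain for a new block, accept all remaining queries.

The maximization is a concave program over occupancy measures. The barrier keeps every level sampled, and the projection lets neighboring levels share labels.

### 4.2 Regret guarantees

**Theorem 1 (Worst-case regret of `Proj-BD`).** For every $(\omega,h)\in\mathcal S_M$,
$$R_T\le C\sqrt{d(M)\,T}+C\,\frac{\bar B}{\mu}\sqrt T .$$

The queue parameters do not multiply the term that grows with $K$. That term is at most $C(KM\log T)^{1/4}\sqrt T$. It is also at most $CK^{1/4}\sqrt{T\log T}$, even when $M=\infty$.

**Theorem 2 (Unknown level frequencies).** There is an algorithm that does not know $\omega$ and has regret at most $C_Q\sqrt{d(M)\,T}\,\log^{3/2}T$ on every $(\omega,h)\in\mathcal S_M$.

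Both proofs are in Appendix B. The second algorithm searches over a finite net, and we make no claim about its running time.

## 5 Lower bounds

When $\mu=1$, the queue is always empty. Call an algorithm *levelwise* if it applies the same rule to every level, using only that level's history, the round, $K$ and $T$. For $\mu=1$, both `KL-PBD` and its variant `KL-PBD+` are levelwise.

**Proposition 2 (Levelwise learning).** Let $\mu=1$ and $\omega_j=1/K$ for all $j$. Every levelwise algorithm $\pi$ satisfies
$$\sup_{h:(\omega,h)\in\mathcal S_1}R_T(\pi;h)\ge\tfrac1{24}\min\{\tau,1-\tau\}\sqrt{KT}.$$

Our main lower bound applies to all algorithms and all queues.

**Theorem 3 (Minimax lower bound).** Let $T\ge T_0$ and $M'=\min\{M,\log T/\log K\}$. There is an $\omega$ such that every algorithm $\pi$, even one that knows $\omega$, satisfies
$$\sup_{h:(\omega,h)\in\mathcal S_M}R_T(\pi;h)\ge c_Q\sqrt{d(M')\,T}.$$

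For a fixed queue, Theorems 1 and 3 give the following minimax rates.

| Regime | Minimax regret |
|---|---|
| $K\le\log T$ | $\Theta(\sqrt{KT})$ |
| $K\ge\log T$, bounded $M$ | $\Theta((K\log T)^{1/4}\sqrt T)$ |
| $K\ge M^3\log T$ and $T\ge K^M$ | $\Theta((KM\log T)^{1/4}\sqrt T)$ |
| $K\ge\log^4T$, $M=\infty$ | $K^{1/4}\sqrt{T\log T}$, up to a factor $O((\log K)^{1/4})$ |

The dependence on $M$ is absent from binomial mixtures. Suppose $m$ answers share nearly all the votes. Then the winner has at least about $G/m$ votes, so the law of $J$ has a sharp edge. Mixtures of such edges can hide errors on a finer scale than any single binomial count can. Appendix C.5 turns this into an exact identity.

## 6 Conclusion

For self-consistency scores, the $\sqrt{KT}$ rate improves to $K^{1/4}\sqrt T$ up to logarithmic factors, and no further. Drawing more generations therefore makes the deferral rule harder to learn, but much more slowly than the number of levels suggests.

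We have not closed the factor $(\log K)^{1/4}$ when $M\gg\log T/\log K$. Our results also concern rates only. The constants are large, and we claim no practical gain at the $G=20$ used by Saketos et al.

## A Proofs for Section 3

### A.1 Proof sketch

We expand the probability that a given class wins with $j$ votes by inclusion–exclusion. Away from the points $G/k$, each term extends analytically to a disc around $j$. Cauchy's estimate then gives a polynomial approximation of degree $O(\log T)$ on a window of levels. Negative association controls the number and total size of the terms.

### A.2 Common ingredients

Put $L=8\log T$, so that $L\ge5$ and $G\le e^L$. If $L>G$, then $K\le Cd(M)$ and we take $U=\mathbb R^K$. Assume from now on that $L\le G$.

Fix a query. Given the counts, first occurrence selects a uniformly random tied class. An independent random priority order does the same. Hence, for $j\ge1$, the function $j\mapsto\mathbb P(J=j,\text{ class 1 wins})$ is an average of *profiles*
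$$f(j)=\mathbb P(X_1=j,\ X_i<j+s_i\text{ for all }i\ge2),\qquad s_i\in\{0,1\}.$$
We use two standard facts.

* **(NA)** Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Thus $\mathbb P(X_i\ge a\ \forall i\in I)\le\prod_{i\in I}\mathbb P(X_i\ge a)$, and likewise for the events $\{X_i\le a\}$.
* **(Tal)** For integers $0\le a<b$, we have $\mathbb P(J\le a)\,\mathbb P(J\ge b)\le e^{-(b-a)^2/(4b)}$. This is Talagrand's inequality (Alon and Spencer, 2016, Theorem 7.7.1). It applies because one generation changes $J$ by at most one, and $b$ generations certify $J\ge b$.

### A.3 The subspace

Define $m$ according to which of $M$, $(G/L)^{1/3}$ and $L$ is smallest:
$$\text{(a) } m=M,\qquad\text{(b) } m=\lceil(G/L)^{1/3}\rceil,\qquad\text{(c) } m=\lceil e^{35}L\rceil .$$
In each case $\sqrt{GLm}\le Cd(M)$.

Call a level $j$ *singular* if $j\le10^4L$, or if $|j-G/k|<12\sqrt{jL}$ for some $k\le m$. In case (b), all $j\le G/m$ are also singular; note that $G/m\le\sqrt{GLm}$ in that case. Each $k$ accounts for $O(\sqrt{GL/k})$ levels above $10^4L$. So there are $O(\sqrt{GLm})$ singular levels.

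For $0<j<G$, define
$$k(j)=\max\{k\le m:kj<G\},\qquad\Delta(j)=\frac G{k(j)}-j,\qquad\rho(j)=\sqrt{\frac{L\min\{j,\Delta(j)\}}{k(j)}}.$$
In case (c), call $j<G/L$ *crowded*. For crowded $j$, replace $\rho(j)$ by $\min\{\rho(j),\sqrt{j/L}\}$.

Scan the levels upward. If the first uncovered level $j_0$ is singular, it forms a piece by itself. Otherwise it starts a *window* $\{j_0,\dots,j_0+\lfloor\rho(j_0)\rfloor\}$. Let $U$ consist of the vectors that agree on each piece with a polynomial of degree at most $C_1L$. The absolute constant $C_1$ is fixed in Step 4 below.

We count the windows. A window has at least $\rho(j_0)$ levels. Since $\rho(j_0)\le\sqrt{j_0L}\le\Delta(j_0)/12$, each of its levels satisfies $k(j)=k(j_0)$, $j\le2j_0$ and $1\le\Delta(j)\le\Delta(j_0)$. The number of windows is therefore at most
$$C\sum_{j\text{ in windows}}\sqrt{\frac{k(j)}L}\Big(\frac1{\sqrt j}+\frac1{\sqrt{\Delta(j)}}\Big)+C\,\mathbf 1\{\text{case (c)}\}\sum_{1\le j\le2G/L}\sqrt{\frac Lj}.$$
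If $k(j)=k<m$, then $\Delta(j)\le\min\{j,G/k^2\}$, so these levels contribute $O(\sqrt{G/(kL)})$. The levels with $k(j)=m$ contribute $O(\sqrt{G/L})$. The last sum is $O(\sqrt G)$, and it is present only when $m\ge L$. There are thus $O(\sqrt{Gm/L})$ windows, and $\dim U\le C\sqrt{GLm}$.

### A.4 Approximation on a window

We show that every profile is within $3e^{-L}$ of $U$. Fix a window and write
$$w=\lfloor\rho(j_0)\rfloor,\qquad\sigma=\sqrt{j_0L},\qquad k_0=k(j_0),\qquad\Delta=\Delta(j_0).$$
We may assume $w\ge1$. We have $w\le\sigma\le j_0/100$ and $\Delta\ge12\sigma$.

**Step 1: truncation.** If $\mathbb P(J\le j_0+w)\le e^{-L}$, the zero polynomial works. Assume otherwise. Then (Tal) gives $\mathbb P(J\ge j_0+4\sigma)\le e^{L}e^{-2L}=e^{-L}$. So, on the window, $f(j)$ is within $e^{-L}$ of
$$\mathbb P\big(X_1=j,\ X_i\notin[j+s_i,\,j+4\sigma]\text{ for all }i\ge2\big).\tag{2}$$

**Step 2: few classes compete.** We claim that
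$$S:=\sum_i\mathbb P(X_i\ge j_0-2w)\le e^{33}L.$$
By Markov's inequality, $S\le\min\{M,2G/j_0\}$. This is at most $4L$ unless $j_0$ is crowded.

Let $j_0$ be crowded, so that $w\le\sigma/L\le\sigma/5$ and $G\ge5j_0$. By (NA),
$$e^{-L}<\mathbb P(J\le j_0+w)\le\exp\Big(-\sum_i\mathbb P(X_i>j_0+w)\Big),$$
so the last sum is at most $L$. Put $\lambda_i=Gp_i$ and split the classes in two.

If $\lambda_i\ge j_0-4\sigma$, then for $j_0-2w\le x\le j_0+4w$,
$$\mathbb P(X_i=x)=\frac{x+1}{\lambda_i}\cdot\frac{G-\lambda_i}{G-x}\,\mathbb P(X_i=x+1)\le e^{8\sigma/j_0}\,\mathbb P(X_i=x+1).$$
Shifting $x\in[j_0-2w,j_0+w]$ upward by $3w+1\le4\sigma/L$ steps gives
$$\mathbb P(X_i\ge j_0-2w)\le(1+e^{32})\,\mathbb P(X_i>j_0+w).$$

If $\lambda_i<j_0-4\sigma$, Chernoff's bound gives
$$\mathbb P(X_i\ge j_0-2w)\le\mathbb E[X_i\mathbf 1\{X_i\ge j_0-2w\}]\le\lambda_i\,\mathbb P(\mathrm{Bin}(G-1,p_i)\ge j_0-\sigma)\le\lambda_ie^{-L}.$$
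These terms sum to at most $Ge^{-L}\le1$. The claim follows.

**Step 3: inclusion–exclusion.** Expand (2), keeping the intersections that involve at most $m-1$ rivals of class 1. In cases (a) and (b) this is exact. In case (c), Bonferroni's inequalities and (NA) bound the error by $S^m/m!\le(eS/m)^m\le e^{-L}$.

A term involving $k$ classes in total, with $k_0<k\le m$, vanishes because $kj_0>G$. Hence $f$ is within $2e^{-L}$, on the window, of
$$F(j)=\sum_{I\ni1,\ |I|\le k_0}(-1)^{|I|-1}\sum_yP_{I,y}(j),\qquad P_{I,y}(j)=\mathbb P(X_i=j+y_i\ \forall i\in I).$$
Here $y$ ranges over integer vectors with $y_1=0$ and $s_i\le y_i\le4\sigma$ for $i\ne1$.

**Step 4: analytic continuation.** Let $k=|I|$, $q=1-\sum_{i\in I}p_i$ and $r(z)=G-kz-\sum_iy_i$. On the disc $|z-j_0|\le2w$,
$$\Re z\ge j_0/2,\qquad\Re r(z)\ge k(\Delta-6\sigma)\ge k\Delta/2.$$
Terms with $q=0$ or some $p_i=0$ therefore vanish at the integers of the disc, and we drop them. The others extend to the disc as
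$$P_{I,y}(z)=G!\,\frac{q^{r(z)}}{\Gamma(r(z)+1)}\prod_{i\in I}\frac{p_i^{z+y_i}}{\Gamma(z+y_i+1)}.$$
For $\Re\zeta>0$ we have $|(\log\Gamma)''(\zeta+1)|\le\sum_{n\ge1}(\Re\zeta+n)^{-2}\le1/\Re\zeta$. Consequently
$$|(\log P_{I,y})''|\le\frac{2k}{j_0}+\frac{2k}\Delta\le\frac{4L}{w^2}.$$
On the disc, $\log P_{I,y}$ is thus within $8L$ of its tangent at $j_0$. The tangent has real slope, so its real part is largest at one of the points $j_0\pm2w$. It follows that
$$|P_{I,y}(z)|\le e^{16L}\big(P_{I,y}(j_0-2w)+P_{I,y}(j_0+2w)\big).$$
By (NA), $\sum_yP_{I,y}(j_0\pm2w)\le\prod_{i\in I}\mathbb P(X_i\ge j_0-2w)$. Summing over $I$ gives $|F|\le2e^{16L+S}$ on the disc.

By Cauchy's estimate, the Taylor polynomial of $F$ of degree $N$ has error at most $2^{1-N}e^{16L+S}$ for $|z-j_0|\le w$. This is below $e^{-L}$ for $N=\lfloor C_1L\rfloor$ and a suitable absolute $C_1$.

*Proof of Proposition 1.* The distance to $U$ is a convex function. Hence $(\omega_jh_j)_j$, a mixture of profiles and the zero vector, is within $3e^{-L}$ of $U$.

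For $\omega$, fix a query and sum over the winning class. At most $G$ classes have $Gp_i>1$. At a level $j>10^4L$, the other classes contribute at most $\sum_i(Gp_i)^j/j!\le G/j!\le e^{-L}$. The total error is at most $(3G+1)e^{-L}\le T^{-5}$. ∎

## B Proofs for Section 4

### B.1 Common ingredients

For policies on blocks of length $\ell$, write
$$\Delta(\pi)=\max g_h-g_h(\pi),\qquad\Delta_r(\pi)=\max g_{\hat h_r}-g_{\hat h_r}(\pi).$$
We define every $\pi_r$ by running the algorithm without stopping at round $T$.

**Lemma 1 (Regret decomposition).** Suppose the warm-up has $n_0$ blocks of length one, and epoch $r$ has $n_r=2^rn_0$ block rounds. Then
$$R_T\le\frac{2n_0}\mu+2\ell+\frac{T\bar B}{\mu\ell}+\sum_{r:\,n_r\le T}n_r\,\mathbb E\Delta(\pi_r).$$

*Proof.* We first show that $V_{a+b}\le V_a+V_b$. Given a policy for $a+b$ rounds, send the deferrals of its first $a$ rounds and of its last $b$ rounds to two separate queues. Give each queue the capacities $C_t$. For $x,y\ge0$,
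$$(x-C_t)^++(y-C_t)^+\le(x+y-C_t)^+.$$
So the two queues together are never longer than the original one. Both parts are feasible policies, and the holding cost does not increase. In particular, $V_T\le(T/\ell)V_\ell+\ell$.

Each warm-up block has expected gain at least $-1$. Let $N$ be the number of other blocks played. Since $\Delta\ge0$, the algorithm gains at least
$$-n_0+V_\ell\,\mathbb EN-\sum_{r:\,n_r\le T}n_r\,\mathbb E\Delta(\pi_r).$$
The warm-up takes at most $n_0/\mu$ rounds in expectation, and each later drain takes at most $\bar B/\mu$. Hence $0\le T-\ell\,\mathbb EN\le n_0/\mu+T\bar B/(\mu\ell)+\ell$. The lemma follows from $0\le V_\ell\le\ell$. ∎

Let $Z_r$ be the least $Z\ge0$ such that $\Delta\le2\Delta_r+Z$ and $\Delta_r\le2\Delta+Z$ for all policies. Since $\hat h_0=0$, we have $Z_0\le1$.

**Lemma 2 (One epoch).** Suppose that $a,\gamma>0$ and weights $w_j>0$ satisfy
$$\gamma\sum_j\omega_j\frac{x_j(\pi)}{w_j}\le a\gamma+\Delta_r(\pi)-\Delta_r(\pi_r)\qquad\text{for all }\pi.\tag{3}$$
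Put $\varepsilon^2=\sum_j\omega_jw_j(\hat h_{r+1,j}-h_j)^2$. Then
$$\Delta(\pi_r)\le2a\gamma+Z_r,\qquad Z_{r+1}\le\frac{Z_r+a\gamma}3+\frac{6\varepsilon^2}\gamma.$$

*Proof.* Taking $\Delta_r(\pi)=0$ in (3) gives $\Delta_r(\pi_r)\le a\gamma$, which proves the first claim.

By Cauchy–Schwarz, $x_j\le1$ and (3),
$$|g_h(\pi)-g_{\hat h_{r+1}}(\pi)|\le\varepsilon\Big(\sum_j\frac{\omega_jx_j(\pi)}{w_j}\Big)^{1/2}\le\frac{a\gamma+\Delta_r(\pi)}8+\frac{2\varepsilon^2}\gamma\le\frac{\Delta(\pi)}4+s,$$
where $s=(Z_r+a\gamma)/8+2\varepsilon^2/\gamma$. Apply this to $\pi$ and to a maximizer of $g_h$ to get $\frac34\Delta\le\Delta_{r+1}+2s$. Apply it to $\pi$ and to a maximizer of $g_{\hat h_{r+1}}$ to get $\Delta_{r+1}\le\frac54\Delta+2s$. Thus $Z_{r+1}\le8s/3$. ∎

### B.2 Worst-case regret of `Proj-BD`

For blocks played with a fixed $\pi$, let $W_j=\sum_t\pi_t(\text{defer}\mid B_t,j)$, summed over their $n$ rounds. It is a sum of independent block totals in $[0,\ell]$, with mean $nx_j(\pi)$. Hence $\operatorname{Var}W_j\le\ell nx_j(\pi)$.

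**Lemma 3 (Estimation).** For $n\le T$ and a fixed baseline $\bar h$, the estimate (1) satisfies
$$\mathbb E\|\hat h-h\|_\nu^2\le2D+2\ell\sum_j\omega_j(\bar h_j-h_j)^2+1.$$

*Proof.* Clipping does not increase the error, and $\|\Pi z-h\|_\nu^2=\|\Pi(z-h)\|_\nu^2+\|\Pi h-h\|_\nu^2$. By Proposition 1, the last term is at most $nKT^{-5}\le1$.

Let $(\psi_i)$ be an orthonormal basis of the range of $\Pi$. Subtracting conditional means given the past gives
$$\langle z-h,\psi_i\rangle_\nu=\mathcal M_i+\langle\zeta,\psi_i\rangle_\nu,\qquad\zeta_j=\Big(\frac{W_j}{nx_j}-1\Big)(h_j-\bar h_j).$$
Here $\mathcal M_i$ is the martingale part of $\sum_tA_t(Y_t-\bar h_{J_t})\psi_i(J_t)$, so $\mathbb E\mathcal M_i^2\le\sum_j\nu_j\psi_i(j)^2=1$. By Bessel's inequality and the variance bound,
$$\mathbb E\sum_i\langle\zeta,\psi_i\rangle_\nu^2\le\mathbb E\|\zeta\|_\nu^2\le\ell\sum_j\omega_j(\bar h_j-h_j)^2.$$
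There are at most $D$ basis vectors, and the lemma follows. ∎

*Proof of Theorem 1.* Apply Lemma 3 to the warm-up, where the block length is one and $\nu=\ell\omega$. It gives $\ell\,\mathbb E\sum_j\omega_j(\bar h_j-h_j)^2\le2D+3\le5D$.

First-order optimality of $\pi_r$ gives (3) with $a=1$, $\gamma=\gamma_r$ and $w=x(\pi_r)$. Lemma 3 then gives $\mathbb E\varepsilon^2\le13D/n_r=13\gamma_r^2$. By Lemma 2,
$$n_{r+1}\mathbb EZ_{r+1}\le\tfrac23n_r\mathbb EZ_r+C\sqrt{Dn_r}.$$
Summing over $n_r\le T$ yields $\sum_rn_r\mathbb E\Delta(\pi_r)\le C\ell+C\sqrt{DT}$. Lemma 1 with $n_0=\ell$ completes the proof. ∎

### B.3 Extension to unknown level frequencies

*Proof of Theorem 2.* By Proposition 1 and a volume bound, the pairs $((\omega_j)_j,(\omega_jh_j)_j)$ from $\mathcal S_M$ have a $4T^{-5}$-net $\mathcal N\subset\mathcal S_M$ in the sup norm with
$$\Lambda:=\lceil\log(T^3|\mathcal N|)\rceil\le Cd(M)\log T.$$
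Moving to the nearest net point changes the law of $T$ rounds by $O(T^{-3})$ in total variation. It therefore changes the regret by at most $C_Q$. We may thus assume that the truth lies in $\mathcal N$. We may also assume $\Lambda\le T$, since the regret is always at most $C_QT$.

**The algorithm.** Use the schedule of Lemma 1 with $\ell=\lceil\sqrt{T/\Lambda}\rceil$ and $n_0=\ell\Lambda$. In epoch $r$, put $\gamma=2^{-r}$. When $n_r\le T$, we have $\Lambda/n_r=\gamma/\ell\le\gamma^2$.

Let $\hat\omega$ be the maximum likelihood estimate in $\mathcal N$ from the levels of the first $n_r$ rounds. Mix it with weight $T^{-2}$ of the uniform law on the levels and the no-query symbol. Write $\hat g$ and $\hat x$ for $g$ and $x$ computed under $\hat\omega$. Choose $\pi_r$ to maximize
$$\hat g_{\hat h_r}(\pi)+\gamma\sum_j\hat\omega_j\log(\hat x_j(\pi)+\gamma),$$
and put $w_j=\hat x_j(\pi_r)+\gamma$. Start from $\hat h_0=0$. Let $\hat h_{r+1}$ be the least-squares fit in $\mathcal N$ to the labels of the warm-up and of epoch $r$.

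**Planning.** Let $H^2$ be the sum of squared differences of square-root probabilities. A wrong law beats the true one in likelihood with probability at most $e^{-n_rH^2/2}$. So, with probability at least $1-T^{-3}$, we have $H^2(\hat\omega,\omega)\le C\Lambda/n_r$. In particular, $\mathrm{TV}(\hat\omega,\omega)\le C\gamma$.

The two laws of a block then satisfy $H^2\le C\ell\Lambda/n_r=C\gamma$. The numbers $x_j(\pi_r)$ and $\hat x_j(\pi_r)$ are the means of one $[0,1]$-valued variable under these laws. Their square roots thus differ by at most $C\sqrt\gamma$, and
$$c\,w_j\le x_j(\pi_r)+\gamma\le Cw_j.\tag{4}$$

By first-order optimality, $\pi_r$ is optimal under $\hat\omega$ when deferring level $j$ earns $1-\hat h_{r,j}-c_{\rm exp}+\gamma/w_j\le2$. A longer queue never increases the optimal value of this problem. So, at a given round and queue length, that value varies by at most $2$ with the arriving symbol.

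Telescope this value function along a block run under $\omega$. The reward per round of any policy is then at most the planned optimum plus $2\,\mathrm{TV}(\hat\omega,\omega)$. The reward of $\pi_r$ is at least the planned optimum minus the same amount. For the second claim, $\hat\omega$ has full support, so $\pi_r$ almost surely takes Bellman-optimal actions under $\omega$ too. Therefore
$$g_{\hat h_r}(\pi)+\gamma\sum_j\frac{\omega_jx_j(\pi)}{w_j}\le g_{\hat h_r}(\pi_r)+\gamma\sum_j\frac{\omega_jx_j(\pi_r)}{w_j}+C\gamma .$$
Together with (4), this is (3) with an absolute constant $a$.

**Estimation.** For a net point $h'$, let $\xi_t=A_t[(h'_{J_t}-Y_t)^2-(h_{J_t}-Y_t)^2]$, and let $m_t$ be its conditional mean. We have $|\xi_t|\le1$, and the conditional second moment of $\xi_t$ is at most $4m_t$. So $\exp\sum_t(m_t/16-\xi_t/8)$ is a supermartingale. A union bound over $\mathcal N$ gives, with probability at least $1-T^{-3}$,
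$$\sum_j\omega_j(n_0+W_j)(\hat h_{r+1,j}-h_j)^2\le16\Lambda.$$
By Chernoff's bound, $W_j\ge n_rx_j(\pi_r)/2-\ell\Lambda$ for all $j$, except with probability $Ke^{-\Lambda}\le T^{-2}$. Then $n_0+W_j\ge n_r(x_j(\pi_r)+\gamma)/3$. By (4), $\varepsilon^2\le C\Lambda/n_r\le C\gamma^2$.

**Regret.** On all these events, Lemma 2 gives $Z_r\le C2^{-r}$ and $n_r\Delta(\pi_r)\le Cn_0$. The failure events contribute at most $C_Q$. Lemma 1 now yields $R_T\le C_Q\sqrt{\Lambda T}\log T$. ∎

## C Proofs for Section 5

### C.1 Proof sketch

We start from an instance whose accuracy equals the oracle's threshold on many levels. We then add $n$ small bumps with random signs. The oracle profits from the signs, while the learner cannot estimate them. The main task is to realize the bumps by actual queries. Single-answer queries give about $\sqrt{G\log T}$ bumps, and near-ties among $m$ answers give $\sqrt m$ times as many.

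### C.2 Levelwise algorithms

*Proof of Proposition 2.* Let one class have probability $q$, uniform on $[0,1]$, and let it be correct with a constant probability $a$. Then $\omega_j=1/K$ for all $j$, and $h_j=a$ for $j\ge1$.

For $\mu=1$, the regret is a sum of nonnegative contributions from the levels. It is therefore at least $G$ times the regret of the common rule on a single level with arrival probability $1/K$ and accuracy $a$. By Saketos et al. (2026, Theorem 4), the supremum of this one-level regret over $a$ is at least $\frac1{12}\min\{\tau,1-\tau\}\sqrt{T/K}$. Finally, $G\ge K/2$. ∎

### C.3 Common ingredients

The next lemma collects results of Saketos et al. (2026): their Lemmas 12, 16 and 18, and the proof of their Proposition 2.

**Lemma 4 (Long-run thresholds).** Every $h\in[0,1]^K$ has thresholds $\tau_0(h)\ge\dots\ge\tau_{\bar B-1}(h)$ with the following properties.

1. The map $\tau_0$ is coordinatewise nondecreasing and $(1-\mu)$-Lipschitz in the sup norm. Also, $\tau_0(h)\le\tau=\tau_0(\tau\mathbf 1)$. Hence $\tau_0(h)\in[\mu\tau,\tau]$.
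2. At queue length $b<\bar B$, charge $(h_j-\tau_b(h))^+$ for deferring level $j$ and $(\tau_b(h)-h_j)^+$ for accepting it. The regret of any policy is at most its expected total charge plus $C_Q$.

Put $\beta=\min\{\mu\tau,1-\tau\}$. The fixed-point step in the next proof follows their idea of centering hard instances at their own threshold.

**Lemma 5 (Bumps force regret).** Let $\sum_j\omega_j=\mu/2$, let $\mathcal R$ be a set of levels, and let $1\le A\le C_Q$. Let $h^\theta$ depend continuously on $\theta\in[\mu\tau,\tau]$. Let $\varphi_1,\dots,\varphi_n$ be functions on the levels, and put $s_\sigma=\sum_k\sigma_k\varphi_k$ for $\sigma\in\{\pm1\}^n$. Assume:

1. $|h^\theta_j-\theta|\le1/T$ for $j\in\mathcal R$.
2. $|\varphi_k|\le1$, $\ \sum_j\omega_j|\varphi_k(j)|\le A/n$, and $\sum_{j\in\mathcal R}\omega_j\max_k|\varphi_k(j)|\ge1/A$.
3. For $0\le\delta\le\sqrt{n/T}$, the pair $(\omega,h^\theta+\delta s_\sigma)$ lies in $\mathcal S_M$. Its accuracies are in $[\beta/2,1-\beta/2]$ wherever some $\varphi_k$ is nonzero.
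4. Either all $\varphi_k$ vanish outside $\mathcal R$, or $n\ge\sqrt{\log T}$.

Then, for $T\ge T_0$, every algorithm has regret at least $c_Q\sqrt{nT}$ on one of these instances.

*Proof.* By Lemma 4 and the intermediate value theorem, choose $\theta$ with $\tau_0(h^\theta)=\theta$. Draw $\sigma$ uniformly and put $h^\sigma=h^\theta+\delta s_\sigma$.

**The learner.** A policy for $h^\theta$ can simulate the labels of $h^\sigma$. Therefore
$$\mathbb E\,\mathrm{Gain}_T(\pi;h^\sigma)\le V_T(h^\theta)-\delta\,\mathbb E\sum_tA_ts_\sigma(J_t).$$
Let $m_{k,t}$ be the posterior mean of $\sigma_k$ given all pairs $(J_u,Y_u)_{u<t}$, whether or not they were revealed. We use $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. It shows that flipping $\sigma_k$ changes the law of these pairs by at most $16AT\delta^2/(\beta n)$ in relative entropy.

The quantity $\mathbb E|m_{k,t}|$ is the total variation distance between the laws given $\sigma_k=1$ and $\sigma_k=-1$. By convexity and Pinsker's inequality, it is at most $\delta\sqrt{8AT/(\beta n)}$. Given the past pairs, $(J_t,A_t)$ is independent of $\sigma$. Hence
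$$|\mathbb EA_ts_\sigma(J_t)|\le\sum_k\mathbb E|m_{k,t}|\sum_j\omega_j|\varphi_k(j)|\le A\delta\sqrt{\frac{8AT}{\beta n}}.$$
Choose $\delta=c_Q\sqrt{n/T}$ so that the right side is at most $1/(16A)$. The learner's average gain is then at most $V_T(h^\theta)+\delta T/(16A)$.

**The oracle.** Consider the following policy, which knows $\sigma$. It defers a level $j\in\mathcal R$ exactly when the queue is empty and $s_\sigma(j)<0$. It defers a level $j\notin\mathcal R$ at queue length $b<\bar B$ exactly when $h_j^\theta<\tau_b(h^\theta)$.

Under $h^\theta$, this policy is charged at most $1/T$ per round. So it gains at least $V_T(h^\theta)-C_Q$. Under $h^\sigma$, its gain changes by $-\delta\,\mathbb E\sum_tA_ts_\sigma(J_t)$.

Under any policy, departures do not exceed arrivals, so $\mu\,\mathbb E\#\{t\le T:B_t>0\}\le\mu T/2$. For every $\sigma$, the queue is thus empty in at least $T/2$ rounds in expectation. The negative part of $s_\sigma(j)$ has mean at least $\frac12\max_k|\varphi_k(j)|$. So the levels in $\mathcal R$ add at least $\delta T/(4A)$ on average.

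Outside $\mathcal R$, the set $\mathcal D_b$ of levels deferred at queue length $b$ does not depend on $\sigma$. These levels lose at most
$$\delta T\sum_{b<\bar B}\mathbb E\Big|\sum_{j\in\mathcal D_b}\omega_js_\sigma(j)\Big|\le\frac{\delta T\bar BA}{\sqrt n}.$$
By assumption 4, this loss is either zero or at most $\delta T/(8A)$ for $T\ge T_0$. The average regret is therefore at least $\delta T/(16A)-C_Q$. ∎

Write $b_x(q)=\binom Gxq^x(1-q)^{G-x}$ and $(\mathcal Ka)(x)=(G+1)\int_0^1b_x(q)a(q)\,dq$. This is the posterior mean of $a(q)$ given $\mathrm{Bin}(G,q)=x$, under the uniform prior. It satisfies
$$\mathcal K(q^k)=\frac{(x+1)\cdots(x+k)}{(G+2)\cdots(G+k+1)}.\tag{5}$$

**Lemma 6 (Polynomial accuracies).** Every polynomial $H$ of degree $N\le G/2$ equals $\mathcal Ka$ for a unique polynomial $a$ of degree $N$. Moreover,
$$\max_{[0,1]}|a|\le e^{4N^2/G}\max_{x\in\{0,\dots,G\}}|H(x)|.$$

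*Proof.* Existence and uniqueness follow from (5). The map $\mathcal K^*H=\sum_xH(x)b_x$ does not increase the sup norm. The composition $\mathcal K^*\mathcal K$ is the Bernstein–Durrmeyer operator, whose spectral structure is classical (Derriennic, 1981; Berens and Xu, 1991).

It is self-adjoint on $L^2[0,1]$ and does not raise degrees, so the Legendre polynomials are eigenfunctions. Comparing leading coefficients gives the eigenvalues
$$\prod_{i=1}^k\frac{G+1-i}{G+1+i}=\prod_{s>G}\Big(1-\frac{k(k+1)}{s(s+1)}\Big),$$
where the equality follows by telescoping. On polynomials of degree at most $N$, we thus have
$$\mathcal K^*\mathcal K=\prod_{s>G}\Big(I-\frac{\mathcal L}{s(s+1)}\Big),\qquad\mathcal La=-(q(1-q)a')'.$$
In the variable $y=2q-1=\cos\vartheta$, we have $\mathcal L=-\partial_\vartheta^2+y\,\partial_y$. The inequalities of Bernstein and Markov bound the sup norm of each term by $N^2$. Since $2N^2/(s(s+1))\le1/2$ for $s>G$, the inverse of $\mathcal K^*\mathcal K$ has norm at most
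$$\prod_{s>G}\exp\Big(\frac{4N^2}{s(s+1)}\Big)\le e^{4N^2/G}.$$
Finally, $a=(\mathcal K^*\mathcal K)^{-1}\mathcal K^*H$. ∎

For odd $n$, define the Fejér-type kernel
$$F_n(v)=\Big(\frac{\sin(n\arcsin v)}{nv}\Big)^2.$$
It is an even polynomial of degree $2n-2$ with $F_n(0)=1$. We use the following elementary bounds.

* $0\le F_n(v)\le\min\{1,(nv)^{-2}\}$ for $|v|\le1$.
* $F_n(v)\ge4/\pi^2>2/5$ for $|v|\le1/n$.
* $|F_n'(v)|\le C\min\{n,1/(nv^2)\}$ for $|v|\le3/4$.

### C.4 One answer

We first prove Theorem 3 with $\min\{K,\sqrt{K\log T}\}$ in place of $d(M')$.

Queries arrive with probability $\mu/2$. Each has a single class, whose probability $q$ is uniform on $[0,1]$. That class is correct with probability $a(q)$. Then $\omega_j=\mu/(2K)$, $h_0=0$, and $h_j=(\mathcal Ka)(j)$ for $j\ge1$. Take $\mathcal R=\{1,\dots,G\}$ and $h^\theta=(0,\theta,\dots,\theta)$.

Let $n$ be the largest odd integer with $n\le1+\min\{G/4,\sqrt{G\log T}/16\}$. For $k=1,\dots,n$, put
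$$\varphi_k(j)=F_n(j/G-k/n)\quad(j\ge1),\qquad\varphi_k(0)=0.$$
The bounds on $F_n$ give $\sum_j\varphi_k(j)\le5K/n$, and $\max_k\varphi_k\ge2/5$ on $\mathcal R$. So assumptions 1, 2 and 4 of Lemma 5 hold.

The polynomial $\sum_k\sigma_kF_n(x/G-k/n)$ has degree at most $2n-2$ and is bounded by $6$ on $[0,G]$. By Lemma 6, $h^\theta+\delta s_\sigma$ comes from a function $a$ with $|a-\theta|\le6\delta T^{1/16}$. Since $G\le T$, we have $\delta\le CT^{-1/4}\log^{1/4}T$. Thus $|a-\theta|\le\beta/2$ for $T\ge T_0$, and assumption 3 holds. Lemma 5 gives the claim.

*Remark 2 (True/false questions).* If $G\ge8\log T$, the same bound holds when every generation votes for one of two options. Give the options probabilities $q$ and $1-q$. Let the first be correct with probability $a(q)$, and the second otherwise.

For the base instance, take $a=\theta$ on $q>1/2$ and $a=1-\theta$ elsewhere. On $\mathcal R=\{j\ge3G/4\}$, Hoeffding's inequality gives $|h_j^\theta-\theta|\le e^{-G/8}\le1/T$. The perturbations of $a$ above now produce the bumps $\frac12[F_n(j/G-k/n)-F_n(1-j/G-k/n)]$. For $j\in\mathcal R$ and the nearest center $k/n$, the second term is $O(n^{-2})$. Since $n\ge c\log T$, Lemma 5 applies.

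### C.5 Many nearly tied answers

Let $\kappa>0$ be a small absolute constant, and put
$$m=\Big\lfloor\min\Big\{M,\ \frac{\kappa\log T}{\log K},\ \Big(\frac{\kappa G}{\log T}\Big)^{1/3}\Big\}\Big\rfloor .$$
If $m<4$, then $d(M')\le C\min\{K,\sqrt{K\log T}\}$ and Section C.4 suffices. Otherwise $d(M')\le C\sqrt{Gm\log T}$. It is then enough to verify Lemma 5 with $n\ge c\sqrt{Gm\log T}$.

Let $N$ be the largest odd integer below $\kappa\sqrt{G\log T}$. For $T\ge T_0$, $G$ is large and $N\ge\sqrt G$. Every polynomial below has degree $O(N+m^2\log G)=O(\kappa\sqrt{G\log T})$, which is at most $G/2$. Lemma 6 therefore loses a factor $T^{O(\kappa^2)}$. We choose $\kappa$ so that each factor of the form $G^{O(m)}T^{O(\kappa^2)}$ below is at most $T^{1/10}$.

**The queries.** Queries arrive with probability $\mu/2$. Put $\eta=T^{-1/5}$.

* Type $0$ has weight $1-m\eta$. It has one class, whose probability $q$ is uniform on $[0,4/m]$. That class is correct with probability $\theta+a_0(q)$.
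* Type $k\in\{1,\dots,m\}$ has weight $\eta$. Its total vote probability $q$ has density $kq^{k-1}$ and is split among $k$ classes by an independent uniform Dirichlet vector. Class 1 is correct with probability $\frac12+a_k(q)$. Otherwise no class is correct.

The vector $\omega$ does not depend on $\theta$ or on the $a_k$. For $j\le2G/m$, Markov's inequality gives $\mathbb P(\mathrm{Beta}(j+1,G-j+1)\le4/m)\ge1/4$. So type 0 alone ensures
$$\omega_j\ge c\mu m/G\qquad(j\le2G/m).\tag{6}$$
For type $k$, given $q$ and the total number $s$ of votes, the count vector is uniform over its $\binom{s+k-1}{k-1}$ possible values. Unconditionally, it is uniform on $\{x\in\mathbb N_0^k:\sum_lx_l\le G\}$.

**A flat base instance.** For each integer $i\in(m/2,m]$, let $\mathcal R_i$ be the set of levels in the middle third of $(G/(i+1),G/i)$. Each third has length at least $G/(4m^2)$. Put $\mathcal R=\bigcup_i\mathcal R_i$.

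Let $\omega^{(k)}$ be the law of $J$ for type $k$. By inclusion–exclusion,
$$\sum_{j'\le j}\omega^{(k)}_{j'}=\binom{G+k}k^{-1}\sum_{l:\ l(j+1)\le G}(-1)^l\binom kl\binom{G-l(j+1)+k}k .$$
For $j\in\mathcal R_i$, the range of $l$ is $l\le i$, both at $j$ and at $j-1$. So on $\mathcal R_i$, $\omega_j^{(k)}$ agrees with a polynomial in $j$ of degree at most $m$. This polynomial is bounded by $G^{O(m)}$ on $[0,G]$.

Set $a_k=0$ for $k\ge1$. For type $k$, class 1 wins with probability $1/k$ at each level $j\ge1$. Thus $h_j=\theta$ is equivalent to
$$(1-m\eta)\frac m4\int_0^{4/m}b_j(q)a_0(q)\,dq=\eta\sum_{k=1}^m\Big(\theta-\frac1{2k}\Big)\omega^{(k)}_j .$$
Lemma 6 gives a polynomial $a^{(i)}$ that solves this equation on $\mathcal R_i$ when the integral runs over all of $[0,1]$. It is affine in $\theta$ and bounded by $\eta T^{1/10}$.

Let $a_0=a^{(i)}$ on $(1/(i+1),1/i)$ for each $i$, and $a_0=0$ elsewhere. If $j\in\mathcal R_i$ and $q\notin(1/(i+1),1/i)$, then $|Gq-j|\ge G/(4m^2)$ and $j\le2G/m$. Chernoff's bound gives $b_j(q)\le e^{-cG/m^3}\le T^{-3}$. By (6), the resulting vector $h^\theta$ satisfies assumption 1 of Lemma 5. Also, $h_j^\theta=\theta+o(1)$ uniformly over $1\le j\le2G/m$.

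**The bumps.** Put $w=G/(Nm^{3/2})\ge1$. Pack each $\mathcal R_i$ with windows $[j_0,j_1)$ of length $\lceil20w\rceil$, with both endpoints in $\mathcal R_i$. The total number $n$ of windows is of order $N\sqrt m$. This is the required order, and it gives assumption 4.

For one window, put $u(s)=\sqrt{1-s/G}$ and $u_0=u(ij_0)$. Then $\frac1{4m}\le u_0^2\le\min\{\frac4{3m},\frac14\}$. Define
$$\Psi(s)=\Big[F_N\Big(\frac{u(s)-u_0}2\Big)+F_N\Big(\frac{u(s)+u_0}2\Big)\Big]\prod_{l=1}^m\Big(1-\Big(\frac s{G+l}\Big)^{\lceil128m\log G\rceil}\Big).$$
The bracket is even in $u$, so $\Psi$ is a polynomial in $s$. It vanishes at $G+1,\dots,G+m$. Redefine $\Psi$ to be zero at all integers above $G$, and put
$$\zeta(j)=\Psi(ij+i)-\Psi(ij).$$
This function vanishes for $j>2G/m$. We claim that
$$\sum_j|\zeta(j)|\le C,\qquad|\zeta(j)|\le\frac Cw,\qquad\sum_{j_0\le j<j_1}|\zeta(j)|\ge\frac12 .\tag{7}$$

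On $[0,G]$, the product in $\Psi$ is decreasing and lies in $[0,1]$. It is at least $1-1/G$ where $u\ge u_0/4$. The bracket is at most $2$ and has bounded total variation, by the bound on $F_N'$. This proves the first claim.

For the second claim, suppose $u(ij)\ge u_0/2$. Then one step lowers $u$ by at most $4m^{3/2}/G$ and leaves it above $u_0/4$. So $|\zeta(j)|\le CNm^{3/2}/G=C/w$. If instead $u(ij)<u_0/2$, both values of $\Psi$ are at most $128m/N^2\le C/w$.

For the third claim, $\Psi(ij_0)\ge1-1/G$. Also $u_0-u(ij_1)\ge4/N$, so $\Psi(ij_1)\le1/4+16m/N^2$. This proves (7).

Define the bump of this window by
$$\varphi(j)=c\mu\,\frac{wm}G\cdot\frac{\zeta(j)}{\omega_j}\quad(j\ge1),\qquad\varphi(0)=0.$$
The factor $wm/G=1/(N\sqrt m)$ is of order $1/n$. For small $c$, (6) and (7) give assumption 2.

**Realizing the bumps.** Let $E$ be the shift operator, $(E\Psi)(s)=\Psi(s+1)$, and let $\nabla=E-1$. Since $(1+E+\dots+E^j)\nabla=E^{j+1}-1$,
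$$\sum_{x\in\{0,\dots,j\}^k}(\nabla^k\Psi)(x_1+\dots+x_k)=\big((E^{j+1}-1)^k\Psi\big)(0).$$
Multiply by $\binom ik$ and sum over $0\le k\le i$. By the binomial theorem, the right side becomes $\Psi(ij+i)$. Subtracting the same identity for $j-1$ gives
$$\zeta(j)=\sum_{k=1}^i\binom ik\sum_{s=0}^G(\nabla^k\Psi)(s)\,n_k(j,s)\qquad(j\ge1).\tag{8}$$
Here $n_k(j,s)$ counts the vectors in $\mathbb N_0^k$ with maximum $j$ and sum $s$.

On the other hand, the function $a_k$ changes $\omega_jh_j$, for $j\ge1$, by
$$\frac{\mu\eta}2\sum_{s=0}^G\frac{n_k(j,s)}{\binom{s+k-1}{k-1}}\int_0^1b_s(q)\,q^{k-1}a_k(q)\,dq .$$
By (8), the total change equals $\frac{\mu\eta}2\zeta(j)$ provided that, for every $k\le i$,
$$\int_0^1b_s(q)\,q^{k-1}a_k(q)\,dq=\binom ik\binom{s+k-1}{k-1}(\nabla^k\Psi)(s),\qquad s=0,\dots,G.\tag{9}$$

The right side of (9) is a polynomial in $s$, because the original polynomial $\Psi$ vanishes at $G+1,\dots,G+m$. It is bounded by $G^{O(m)}$ on $\{0,\dots,G\}$, and it is divisible by $(s+1)\cdots(s+k-1)$. By (5), its preimage under $\mathcal K$ is divisible by $q^{k-1}$. By Markov's polynomial inequality, each division by $q$ multiplies the sup norm by at most $G^2$. Lemma 6 therefore gives solutions of (9) with $|a_k|\le G^{O(m)}T^{O(\kappa^2)}$.

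Rescale these solutions and add them over the $n\le K$ windows, with the signs $\sigma$. This produces exactly $h^\theta+\delta s_\sigma$. For $\delta\le\sqrt{n/T}$, the resulting functions satisfy
$$|a_k|\le T^{-1/2}\,T^{1/10}/\eta=T^{-1/5}.$$
So all the probabilities $\frac12+a_k$ are valid, and the instance lies in $\mathcal S_M$. Finally, $K\le T^\kappa$ gives $\delta|s_\sigma|\le n^{3/2}/\sqrt T=o(1)$. Hence assumption 3 holds, and Lemma 5 completes the proof of Theorem 3. ∎
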